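# Rotating the Axes: Lower Bounds on Counterexamples for Learning Discretized Boxes with Known Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty, Goldberg, Goldman, and Mathias learn a union of $m$ axis-parallel boxes in $\{1,\dots,n\}^d$ from $md$ counterexamples and, for constant $d$, polynomially many membership queries. We show that this guarantee depends on the boxes being aligned with the grid. For every constant $d\ge3$ and sufficiently large $n$, one rotation, shared by all the boxes and known to the learner, raises the number of counterexamples to $\Omega(m^{\max\{2,d-2\}})$.

For unions of $m$ parallelepipeds with at most $m$ known slopes, we prove a lower bound of $\Omega(m^d)$ in every constant dimension $d\ge2$, again for large $n$. In the plane, one slope in addition to the two axes suffices. The slopes are integer vectors with entries of magnitude at most $n$, chosen as a function of the parameters. The bounds hold for randomized learners with unlimited time, arbitrary hypotheses, and polynomially many membership queries.

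Finally, for these unions of parallelepipeds the optimal worst-case number of counterexamples with $q$ membership queries is $\Theta(m\log n/\log q)$, provided that $q\ge(m\log n)^C$ and $C\le\log n/\log q\le m^{d-1}$ for a constant $C=C(d)$.

**Key words.** exact learning, lower bounds, unions of boxes, equivalence queries, lattices

**AMS subject classifications.** 68Q32, 68Q17, 11H06

## 1. Introduction

Bshouty, Goldberg, Goldman, and Mathias [5] give two kinds of algorithms for geometric concepts over $\mathcal N_n^d=\{1,\dots,n\}^d$. The first learns a union of $m$ axis-parallel boxes with $O((4m)^d+md(\log n+d))$ membership queries and at most $md$ counterexamples. Counterexamples correspond to prediction mistakes, so this learner makes a bounded number of mistakes per box however fine the grid is. The second handles any set $S$ of known slopes. It asks no membership queries, and its bound on counterexamples grows like $(m|S|(\|S\|+\log n))^d$, where $\|S\|$ is the bit size of $S$.

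One might expect the two results to combine into a learner for known slopes that receives $O(m)$ counterexamples. The case for this seems strongest when all the boxes are aligned with a single known orthogonal frame, since in real space such boxes are axis-parallel after a change of coordinates. We prove that the combination is impossible even then. The change of coordinates turns the grid into another lattice, and this lattice can force the position of one face to be discovered in many stages, each costing a counterexample.

Fix $d$, let $m$ be large, and allow the learner $q\ge m$ membership queries. Write
$$\lambda=\log n/\log q,$$
and assume that $\lambda$ exceeds a suitable constant. We construct sets of slopes, depending on $m$, $q$, and $n$, that force the following numbers of counterexamples. The first row is the upper bound of [5], for comparison.

| Slopes | Dimension | Counterexamples |
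|---|---|---|
| the axes [5] | any | at most $md$, for $q$ as large as [5] requires |
| the axes and one more | $d=2$ | $\Omega(m\min\{m,\lambda\})$ |
| at most $m$ slopes | $d\ge2$ | $\Omega(m\min\{m^{d-1},\lambda\})$ |
| one orthogonal frame | $d\ge3$ | $\Omega(m\min\{m,\lambda\})$ |
| one orthogonal frame | $d\ge4$ | $\Omega(m\min\{m^{d-3},\sqrt\lambda\})$ |

The frames in the last two rows are within angle $n^{-\Omega(1)}$ of the coordinate axes. We also give an algorithm that receives $O(m\lambda)$ counterexamples once $q$ is a large enough polynomial in $m$ and $\log n$. For such $q$, the first three lower bounds are therefore tight whenever the minimum equals $\lambda$.

Sections 2 and 3 cover the model and earlier work. Section 4 reduces the lower bounds to the construction of point sets that we call rulers. Sections 5 and 6 build rulers in the plane and in higher dimensions, and section 7 gives the matching algorithm. Section 8 treats a single rotated frame, which needs the most work. Section 9 lists open questions.

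## 2. Learning model

We use Angluin's model [1]. A membership query returns the label of a point of $\mathcal N_n^d$. An equivalence query proposes a hypothesis, and the teacher either accepts it or returns a misclassified point. Learning ends when a hypothesis is accepted. In our lower bounds a hypothesis may be any subset of the domain, and the learner may be randomized and use unlimited time.

A class *forces $E$ counterexamples against $q$ membership queries* if there are a distribution on targets and a teacher with the following property. For every learner that asks at most $q$ membership queries, with probability at least $8/9$ none of its first $E$ equivalence queries is accepted. In particular, every deterministic learner of this kind receives $E$ counterexamples on some target.

As in [5], the *slope* of a hyperplane $a\cdot x=b$ is the integer vector $a$. Let $S\subset\mathbb Z^d$ span $\mathbb R^d$. An *$S$-box* is a set
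$$\{x: a_i\cdot x\in J_i \text{ for } 1\le i\le d\},$$
where $a_1,\dots,a_d\in S$ are linearly independent and the $J_i$ are intervals. On a finite grid it does not matter whether the intervals are open, closed, or unbounded. We write $\mathcal U_m(S,n)$ for the class of unions of at most $m$ $S$-boxes over $\mathcal N_n^d$. The learner knows $S$, $m$, and $n$.

A *frame* is a set of $d$ pairwise orthogonal nonzero integer vectors. If $S$ is a frame, then $S$-boxes are ordinary rectangular boxes with a common orientation.

The dimension $d$ is constant throughout. Implied constants, a large constant $C$, and a small constant $c>0$ depend only on $d$ and may change between statements. The triple $(m,q,n)$ is *admissible* if $m\ge C$, $q\ge m$, and $\lambda\ge C$. Bounds on entries and coordinates refer to absolute values.

## 3. Previous work

Bshouty, Goldman, Hancock, and Matar [6] studied how few equivalence queries suffice when polynomially many membership queries are allowed. They proved lower bounds for several classes, and showed by a generalized halving algorithm that membership queries can save a logarithmic factor. Our adversary in section 4 is of the familiar kind used in that setting: it repeatedly hides one exceptional point among more candidates than the learner can test.

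For axis-parallel concepts, the method of [5] finds the relevant coordinates by binary search and then works on the small grid that they span. Beimel and Kushilevitz [2] and Bshouty and Burroughs [7] develop this approach for further axis-parallel classes. Ben-David, Bshouty, and Kushilevitz [3] learn Boolean combinations of arbitrary halfspaces in constant dimension from equivalence queries, with bounds that depend on $\log n$. Bultman and Maass [8] and Hegedűs [9] give membership-query algorithms for polygons and for single halfspaces on the grid.

Black, Mazumdar, Saha, and So [4] determine the number of label queries needed to learn box partitions of a worst-case finite point set. Their lower bounds place many independent one-dimensional problems in a point set chosen for the purpose. Ours also use independent one-dimensional problems. However, we count only counterexamples, and our domain is the whole grid, so the hard point set must be carved out by the boxes of the target. For the classes considered here, we know of no earlier lower bound on counterexamples that is superlinear in $m$ and holds against every polynomial number of membership queries.

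Section 8 uses the classical recurrence for continued fractions. It also perturbs a triangular basis along its superdiagonal, a device that appears in the lattice approximation results of Paz and Schnorr [11] and Sloane, Vaishampayan, and Costa [12].

## 4. Preliminaries

Let $\alpha,\beta$ be real affine functions on $\mathbb R^d$. We associate with a point $x$ the interval $I(x)=[\alpha(x),\beta(x)]$.

**Definition 1.** A *ruler with $R$ levels and ratio $P$* is a finite set $X\subset\mathbb Z^d$, partitioned into levels $X_1,\dots,X_R$, together with $\alpha,\beta$ and positive scales satisfying $p_r\ge Pp_{r+1}$. With $T=P^2p_1$, we require for each $r$:

- **(R1)** For $x\in X_r$, the length of $I(x)$ lies in $[p_r,2p_r]$.
- **(R2)** Every closed subinterval of $[0,T]$ of length $p_r$ contains $\alpha(x)$ for some $x\in X_r$.
- **(R3)** If $x,x'\in X_r$ and $I(x)\ne I(x')$, then $|\alpha(x)-\alpha(x')|\ge p_r/30$.

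For a set $V=\{v_1<\dots<v_k\}$ of reals, let $g_V$ be the concept whose negative points are those $x\in X$ for which $I(x)$ meets $V$. With $v_0=-\infty$ and $v_{k+1}=\infty$,
$$g_V=\overline X\ \cup\ \bigcup_{i=0}^k\{x:\alpha(x)>v_i,\ \beta(x)<v_{i+1}\}.\tag{4.1}$$
Thus $g_V$ needs only $k+1$ boxes beyond those that form the complement $\overline X$.

**Lemma 1.** *Let $X$ be a ruler with $R$ levels and ratio $P\ge12000(q+kR)$. Over any domain containing $X$, the class $\{g_V:|V|=k\}$ forces $kR$ counterexamples against $q$ membership queries.*

*Proof.* Put $Q=10(q+kR)$. We build $k$ complete $Q$-ary trees of depth $R$ and give each node $\nu$ a closed interval $W_\nu$, its window. The root windows have length $6Qp_1$, lie in $[0,T]$, and are more than $2p_1$ apart. There is room for them because $12kQ\le P^2$.

Each node $\nu$ of depth $r\ge1$ also gets a point $x_\nu\in X_r$, in such a way that:

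1. $W_\nu\subseteq I(x_\nu)\subseteq W_{\mathrm{parent}(\nu)}$;
2. the intervals $I(x_\nu)$ of siblings are more than $2p_r$ apart;
3. $W_\nu$ has length $p_r/200$ and contains no endpoint of an interval of level at most $r$.

To construct the nodes of depth $r$, note that a parent's window has length at least $6Qp_r$, since $P\ge1200Q$. Take $Q$ consecutive blocks of length $6p_r$ inside it. By (R2), we can choose for each block a point $x_\nu\in X_r$ with $\alpha(x_\nu)$ in the first sixth of the block. By (R1), $I(x_\nu)$ lies in the first half of the block, which gives property 2.

By (R1) and (R3), at most $91$ distinct intervals of level $r$ have an endpoint in $[\alpha(x_\nu),\alpha(x_\nu)+p_r]$. This range therefore contains a closed interval of length $p_r/200$ free of such endpoints, which we take as $W_\nu$. Endpoints of earlier levels are already absent from the parent's window.

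To draw the target, choose a leaf of each tree independently and uniformly. Let $V$ consist of the midpoints of their windows. In each tree the teacher keeps a *current node* on the path to the chosen leaf, initially the root, and makes it known to the learner. The child of the current node on this path is its *true child*.

Consider a membership query at $x$. If $x\notin X$, the label is positive. If $x\in X$, then $I(x)$ meets at most one root window, so at most one tree affects the label. Let $\nu$ be the current node of that tree, at depth $r$.

- If $\nu$ is a leaf, it determines the label.
- If $x$ has level at most $r$, then $I(x)$ contains or misses $W_\nu$, so $\nu$ again determines the label.
- Otherwise $I(x)$ meets the window of at most one child of $\nu$. If there is such a child, we say that the query *guesses* it. The label is positive unless the query guesses the true child.

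Now consider one of the first $kR$ equivalence queries. The teacher takes the first tree whose current node $\nu$ is not a leaf. Among the points $x_\mu$ of the children $\mu$ of $\nu$, only that of the true child is negative. If the hypothesis labels all of them positive, the teacher returns the point of the true child. Otherwise the query *guesses* the first child whose point it labels negative, and if the guess is wrong the teacher returns that point. In both cases the true child becomes the current node. After a correct guess of either kind, or after $kR$ equivalence queries, the teacher answers in any legal way.

Fix the learner's coins. Condition on the history so far and on all guesses having been wrong. The true child of each current node is then uniform among its children not yet guessed. At most $Q/10$ guesses occur up to and including the $kR$th equivalence query, and each is correct with conditional probability at most $1/(0.9Q)$. So with probability at least $8/9$ all of them are wrong, and none of the first $kR$ hypotheses is accepted. ∎

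From now on we take
$$k=\lfloor m/2\rfloor,\qquad P=12000(q+kR).$$
We will always have $R\le m^{d-1}$, so $P\le q^{O(1)}$. We construct rulers in $\mathbb Z^d$ and translate them into $\mathcal N_n^d$, which changes no slope.

## 5. Adding one slope in the plane

The lattice points in a thin strip of direction $(1,\sqrt2)$ are spread nearly evenly, with spacing inversely proportional to the width. Parallel strips of different widths can therefore serve as the levels of a ruler.

Let $p_r=P^{R-r+1}$, $\alpha(x)=\sqrt2\,x_1$, and $\beta(x)=x_2$. Define
$$X_r=\{x\in\mathbb Z^2:\ 0\le x_1\le T,\ \ p_r\le x_2-\sqrt2\,x_1\le p_r+10/p_r\}.$$

### 5.1. Analysis

**Lemma 2.** *The set $X=\bigcup_rX_r$ is a ruler contained in $[0,2T]^2$. Moreover,*
$$X=\{x\in\mathbb Z^2:0\le x_1\le T,\ a\cdot x\in Z\}$$
*for an integer vector $a$ and a union $Z$ of $R$ intervals, with entries and endpoints at most $P^{O(R)}$.*

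*Proof.* For integers $u\ge1$ and $w$, the inequality $|w^2-2u^2|\ge1$ gives
$$|w-\sqrt2\,u|>1/(4u).\tag{5.1}$$
Property (R1) and the containment are immediate. Two distinct points of $X_r$ have first coordinates differing by some $u\ge1$, and (5.1) gives $1/(4u)<10/p_r$. Hence $\sqrt2\,u>p_r/30$, which is (R3).

For (R2), put $B=p_r/2$, an integer. Dirichlet's theorem gives coprime $u,w$ with $1\le u\le B$ and $|\sqrt2\,u-w|<1/B$. By (5.1), $u>B/4$. For $0\le j<u$, the differences $j\sqrt2-jw/u$ have a common sign and magnitude below $1/B$, while $jw/u$ runs through all multiples of $1/u$ modulo $1$. Thus any $B$ consecutive multiples of $\sqrt2$ meet every closed arc modulo $1$ of length $1/u+1/B$, which is at most $10/p_r$.

A closed subinterval of $[0,T]$ of length $p_r$ contains $\sqrt2\,x_1$ for at least $B$ consecutive integers $x_1\in[0,T]$. For one of them, a suitable $x_2$ gives a point of $X_r$.

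Finally, let $a=(-\lfloor4\sqrt2\,T^2\rfloor,\,4T^2)$. By (5.1), the forms $a\cdot x$ and $x_2-\sqrt2\,x_1$ order the lattice points with $0\le x_1\le T$ identically. Each $X_r$ is an interval of this order. ∎

**Theorem 1.** *Let $d=2$ and let $(m,q,n)$ be admissible. There is an integer vector $a$ with entries at most $n$ such that $\mathcal U_m(\{e_1,e_2,a\},n)$ forces $\Omega(m\min\{m,\lambda\})$ counterexamples against $q$ membership queries. The targets are unions of axis-parallel rectangles and strips of slope $a$.*

*Proof.* Take $R=\lfloor c\min\{m,\lambda\}\rfloor$. Then the ruler fits in the grid and the entries of $a$ are at most $n$. By Lemma 2 and (4.1), each $g_V$ is a union of $R+1$ strips and $k+3$ axis-parallel rectangles, at most $m$ sets in all. Apply Lemma 1. ∎

## 6. Arbitrary known slopes in $d$ dimensions

We now use $e=d-1$ families of $K$ hyperplanes. Choosing one hyperplane from each family gives a line, and each of these $K^e$ lines will be a level.

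By Bertrand's postulate there are primes $P<b_1<\dots<b_e\le2^eP$. For $1\le i\le e$, $0\le j<K$, and $\kappa\in\{0,\dots,K-1\}^e$, set
$$c_{ij}=b_i^{\,jK^{i-1}},\qquad p(\kappa)=\prod_i c_{i\kappa_i}.$$
Suppose $i$ is the largest index where $\kappa$ and $\kappa'$ differ, with $\kappa_i>\kappa'_i$. Since $\sum_{l<i}(K-1)K^{l-1}=K^{i-1}-1$, we have $p(\kappa)/p(\kappa')\ge b_i>P$. The numbers $p(\kappa)$, in decreasing order, are thus valid scales for $R=K^e$ levels.

Write points of $\mathbb Z^d$ as $(t,u_1,\dots,u_e)$. Let $N=dT$, regard $u_0=N$ as a constant, and put
$$F_{ij}=u_i-c_{ij}u_{i-1}-t/c_{ij}.$$
Let $X$ consist of the integer points with $0\le t\le T$ at which, for every $i$, some $F_{ij}$ vanishes. Set $\alpha=t$ and $\beta=t+u_e/N$. Let $S$ consist of the slopes of $\alpha$, $\beta$, and the $F_{ij}$, with denominators cleared. The slopes of $\alpha,F_{10},\dots,F_{e0}$ span $\mathbb R^d$.

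### 6.1. Analysis

**Lemma 3.** *The set $X$ is a ruler with $R=K^{d-1}$ levels, and $\overline X$ is a union of $2+e(K+1)$ $S$-boxes. The coordinates of $X$ and the entries of $S$ are at most $P^{O(R)}$.*

*Proof.* Fix $\kappa$ and an integer $t\in[0,T]$. The equations $F_{i\kappa_i}=0$ determine $u_1,\dots,u_e$. These are all integers exactly when every $c_{i\kappa_i}$ divides $t$. By coprimality, this means that $p(\kappa)$ divides $t$. Also $N\le u_1\le\dots\le u_e$, and
$$p(\kappa)N\le u_e\le p(\kappa)(N+eT)\le2p(\kappa)N.$$
This proves (R1)–(R3). The size bounds follow from $p_1\le(2^eP)^R$.

Consider the sets $\{t<0\}$ and $\{t>T\}$ together with, for each $i$,
$$\{F_{i0}<0\},\qquad\{F_{ij}>0>F_{i,j+1}\}\ \ (0\le j<K-1),\qquad\{F_{i,K-1}>0\}.$$
Each is an $S$-box. A point outside $X$ with $0\le t\le T$ has an index $i$ for which no $F_{ij}$ vanishes, so it lies in one of these sets.

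At a point of $X$ we have $F_{ij}-F_{i,j+1}\ge N-T>0$. For each $i$ the sequence $F_{i0},F_{i1},\dots$ thus decreases strictly and contains a zero, so the point lies in none of the sets. ∎

**Theorem 2.** *Let $d\ge2$ and let $(m,q,n)$ be admissible. There is a set $S$ of at most $m$ slopes, with entries at most $n$, such that $\mathcal U_m(S,n)$ forces $\Omega(m\min\{m^{d-1},\lambda\})$ counterexamples against $q$ membership queries.*

*Proof.* Take $K=\lfloor c\min\{m,\lambda^{1/(d-1)}\}\rfloor$. By Lemma 3 the ruler fits in the grid, the entries of $S$ are at most $n$, and $|S|\le eK+2\le m$. By (4.1) each target uses at most $e(K+1)+k+3\le m$ boxes. Lemma 1 gives $kK^{d-1}$ counterexamples. ∎

## 7. A matching algorithm

We modify the algorithm of [5, section 7], which inserts one hyperplane of each slope after a conflict. Our version inserts a geometric progression of them around each counterexample, and labels the resulting cells by membership queries.

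Suppose the entries of $S$ are at most $n$, so that $|a\cdot x|\le L=dn^2$ on the grid. Fix an integer $K\ge4$. The learner keeps a set $Y$, initially one arbitrary grid point, and repeats the following steps.

1. For each $a\in S$, partition the integers of $[-L,L]$ into intervals so that any $u,u'$ in the same interval satisfy
$$|u-u'|\le|u-a\cdot x|/K\quad\text{for all }x\in Y.\tag{7.1}$$
It suffices to isolate each value $a\cdot x$ and to cut at distances $(1+1/K)^j$ on both sides of it.
2. These partitions divide the grid into cells. Choose a grid point in each nonempty cell, ask for its label, and give that label to the whole cell.
3. Ask an equivalence query. If a counterexample is returned, add it to $Y$.

### 7.1. Analysis

**Theorem 3.** *Suppose the entries of $S$ are at most $n$ and the target is determined by the signs of $m$ affine functions with slopes in $S$. The algorithm receives $O(m\log n/\log K)$ counterexamples. It uses $(m|S|K\log n)^{O(1)}$ time and membership queries.*

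*Proof.* On integer points, the target is determined by the sides of at most $2m$ hyperplanes $a\cdot x=b$ with $a\in S$ and $b\in\mathbb Z+\frac12$. A counterexample $y$ and the chosen point $y'$ of its cell have different labels, so one of these hyperplanes separates them. For every $x\in Y$, (7.1) gives
$$|a\cdot y-b|\le|a\cdot(y-y')|\le\frac{|a\cdot y-b|+|a\cdot x-b|}{K}.$$
Adding $y$ therefore divides $\min_{x\in Y}|a\cdot x-b|$ by at least $K-1$. This minimum lies between $1/2$ and $2L$, so there are at most $2m\log(4L)/\log(K-1)$ counterexamples.

Each round has $O((|S||Y|K\log n)^d)$ cells. They can be enumerated in polynomial time, and a grid point can be found in each because integer programming in fixed dimension takes polynomial time [10]. ∎

**Corollary 4.** *Let $d\ge2$, let $(m,q,n)$ be admissible, and suppose that $q\ge(m\log n)^C$ and $\lambda\le m^{d-1}$. In the worst case over sets $S$ of at most $m$ slopes with entries at most $n$, the optimal number of counterexamples for $\mathcal U_m(S,n)$ with $q$ membership queries is $\Theta(m\lambda)$.*

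*Proof.* Apply Theorem 2, and apply Theorem 3 with $2dm$ affine functions and $K=\lfloor q^c\rfloor$. ∎

## 8. Rotated boxes

The construction of section 6 uses a different slope for each multiplier $c_{ij}$. We now have only $d$ slopes, and they must be orthogonal. We first show that any $d$ independent slopes can be made orthogonal. We then obtain the multipliers from the lattice, using a number of slopes that does not depend on $K$.

**Definition 2.** An integer matrix $A$ with $s$ rows and a finite set $B\subset\mathbb Z^s$ *cut out* the set $\{x\in\mathbb Z^e:Ax\in B\}$. We regard the rows of $A$ as linear forms. The *height* of this description is the least integer $H\ge2$ that bounds the entries of $A$ and the coordinates of $B$. Its *cost* is the least number of axis-parallel boxes, possibly unbounded, whose union is $\mathbb Z^s\setminus B$.

### 8.1. Making the slopes orthogonal

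Write $[z]$ for the vector with coordinates $\lfloor z_i+\frac12\rfloor$.

**Lemma 4.** *Let $A$ be a nonsingular integer $e\times e$ matrix with entries at most $H$, where $e\le d$ and $H\ge2$. Let the real matrix $A'$ differ from $A$ by at most $H^{-C}$ in each entry. Then for every $x\in\mathbb Z^e$, either $[A'x]=Ax$ or both vectors lie outside $[-H,H]^e$.*

*Proof.* Cramer's rule gives $\|x\|_\infty\le H^{O(1)}\|Ax\|_\infty$. Hence $\|A'x-Ax\|_\infty\le\|Ax\|_\infty/(5H)$. If $\|Ax\|_\infty\le2H$, the error is at most $2/5$. Otherwise $\|A'x\|_\infty>2H-2/5>H+1$. ∎

**Lemma 5.** *Let $X\subset\mathbb Z^d$ be a ruler with $R$ levels and ratio $P$, cut out by a nonsingular $d\times d$ matrix with height $H$ and cost $J$. Suppose that each of $\alpha,\beta$ is an increasing affine function of one row. Then for every $n\ge H^C$ there is a frame $S$ such that $\mathcal U_{J+k+1}(S,n)$ forces $kR$ counterexamples against $q$ membership queries. Each vector of $S$ has entries at most $n$ and is within angle $n^{-c}$ of a coordinate axis.*

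*Proof.* Let $(A,B)$ be the description, and let $a_1,\dots,a_d$ be the rows of $A$. Passing to Hermite normal form by a unimodular change of variables, we may assume that $A$ is lower triangular. This replaces $H$ by $H^{O(1)}$.

For a large integer $N$, define new coordinates $y=Ux$ by
$$y_0=x_1,\qquad y_i=N\,a_i\cdot x+x_{i+1}\quad(1\le i<d).$$
The matrix $U$ is integral and lower triangular with unit diagonal, so it is a bijection of $\mathbb Z^d$. Let $e_0,\dots,e_{d-1}$ be the unit vectors in the $y$-coordinates, and define $w$ by $w\cdot Ux=a_d\cdot x$.

Solving $Ux=e_j$ gives $x_1=\dots=x_j=0$, $x_{j+1}=1$, and $x_{i+1}=-Na_i\cdot x$ for $i>j$. Thus $w_j$ is a polynomial in $N$ of degree exactly $d-1-j$, with integer coefficients of size $H^{O(1)}$. If $N$ is at least a large power of $H$, it follows that $|w_0|\ge1$ and
$$w/w_0=e_0+O(\eta),\qquad\text{where }\eta=H^{O(1)}/N.$$

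Apply Gram–Schmidt orthogonalization, without normalizing, to $w/w_0,e_1,\dots,e_{d-1}$. Their Gram matrix is $I+O(\eta)$, so $e_i$ is replaced by
$$e_i'=e_i+\mu_{i0}\,w/w_0+\sum_{1\le j<i}\mu_{ij}e_j,\qquad\mu_{ij}=O(\eta).$$
Put $s_i=e_i'/N$ for $1\le i<d$, and put $s_d=w$. These rational vectors are pairwise orthogonal, and each is within angle $O(\eta)$ of an axis. We have $s_d\cdot Ux=a_d\cdot x$, and for $i<d$,
$$s_i\cdot Ux=a_i\cdot x+\frac{x_{i+1}}N+\frac{\mu_{i0}}{Nw_0}\,a_d\cdot x+\sum_{1\le j<i}\mu_{ij}\Bigl(a_j\cdot x+\frac{x_{j+1}}N\Bigr).$$
So the matrix $A'$ of the forms $x\mapsto s_i\cdot Ux$ differs from $A$ by at most $H^{O(1)}/N$ in each entry.

Let $S$ consist of the $s_i$ with denominators cleared. Its entries and the coordinates of $UX$ are at most $N^{O(1)}$. Choose $N=\lfloor n^{c'}\rfloor$, with the constant $c'$ small enough that all of them are below $n/3$. Since $n\ge H^C$, Lemma 4 applies to $A'$, and the angles are at most $n^{-c}$.

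By Lemma 4, $x\in X$ if and only if $[A'x]\in B$, and $[A'x]=Ax$ on $X$. Hence, by (4.1), $x\in g_V$ if and only if $[A'x]$ lies in a certain union of $J+k+1$ axis-parallel boxes. The condition that $[A'x]$ lies in such a box says that $Ux$ lies in an $S$-box. Lemma 1, with points renamed by $U$ and a translation, completes the proof. ∎

### 8.2. Selecting multipliers with few slopes

The next lemma makes $K$ copies of a lattice rectangle, each sheared in a prescribed way modulo $D$. Their union has two descriptions. The first uses two forms. The second uses three forms, only one of which needs more than one interval, and this will let us iterate.

**Lemma 6.** *Let $H\ge2$ and $1\le D\le H$ be integers, let $\Omega\subseteq[-H,H]^2$ be a nonempty axis-parallel rectangle of integer points, and let $s_1,\dots,s_K\in\mathbb Z$. There are affine bijections $T_1,\dots,T_K$ of $\mathbb Z^2$ with*
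$$T_j(\xi,\eta)\equiv(\xi,\eta+s_j\xi)\pmod D,$$
*integer forms $\varphi,\psi,\chi$ with $\varphi,\psi$ independent, disjoint intervals $\Psi_j$, and integers $h_j$ such that*
$$T_j\Omega=\{w\in\mathbb Z^2:\psi w\in\Psi_j,\ -h_j\le\varphi w\le0\}\tag{8.1}$$
*and*
$$T_j\Omega=\{w\in\mathbb Z^2:\psi w\in\Psi_j,\ \varphi w\le0\le\chi w\}.\tag{8.2}$$
*The coefficients of the forms, the endpoints of the $\Psi_j$, and the $h_j$ are at most $H^{O(K)}$.*

*Proof.* Put $s_0=0$. Choose integers $b_1,\dots,b_{2K}\in[20H,21H]$ with $b_{2j-1}\equiv s_j-s_{j-1}$ and $b_{2j}\equiv0\pmod D$. Define forms in $w=(w_1,w_2)$ by
$$\ell_0=w_2,\qquad\ell_1=w_1,\qquad\ell_{i+1}=\ell_{i-1}-b_i\ell_i.$$
Each map $E_j=(\ell_{2j-1},\ell_{2j})$ is unimodular, and by induction $E_jw\equiv(w_1,w_2-s_jw_1)\pmod D$. We will take $T_j=E_j^{-1}+\tau_j$ with $\tau_j\in D\mathbb Z^2$, which gives the required congruence.

Let $\varphi=\ell_0$ and $\psi=-\ell_{2K+1}$. Running the recurrence in the two directions gives
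$$\varphi=\gamma_i\ell_i+\gamma_{i-1}\ell_{i+1},\qquad\psi=(-1)^{i+1}(\delta_i\ell_{i+1}-\delta_{i+1}\ell_i).$$
Here $\gamma_{-1}=0$, $\gamma_0=1$, and $\gamma_i=b_i\gamma_{i-1}+\gamma_{i-2}$, while $\delta_{2K+1}=0$, $\delta_{2K}=1$, and $\delta_{i-1}=b_i\delta_i+\delta_{i+1}$.

Put $\pi_j=\gamma_{2j-1}$ and $\rho_j=\delta_{2j-1}$. For $w=T_j(\xi,\eta)$ we obtain
$$\tilde\xi:=\frac{\varphi(w-\tau_j)}{\pi_j}=\xi+\theta_j\eta,\qquad\tilde\eta:=\frac{\psi(w-\tau_j)}{\rho_j}=\eta-\theta_j'\xi,$$
where $0\le\theta_j,\theta'_j\le1/(20H)$. In particular, $\varphi$ and $\psi$ are independent.

Measure distances in the maximum norm, and let $\widehat\Omega=[\xi_0,\xi_1]\times[\eta_0,\eta_1]$ be the convex hull of $\Omega$. If $(\xi,\eta)$ has norm at most $2H$, then $(\tilde\xi,\tilde\eta)$ is within $1/10$ of it. Otherwise $(\tilde\xi,\tilde\eta)$ has norm greater than $2H-1/10$. Consequently:

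$(*)$ For $w\in\mathbb Z^2$, the distance from $(\tilde\xi,\tilde\eta)$ to $\widehat\Omega$ is at most $1/10$ if $w\in T_j\Omega$, and at least $9/10$ otherwise.

It remains to position the copies. Set
$$h_j=\pi_j(\xi_1-\xi_0+1),\qquad G=D|\psi(1,0)|,\qquad\Lambda=3\bigl(G+(H+1)\max_j\rho_j\bigr).$$
We have $G>0$, because $\varphi w=w_2$ and $\varphi,\psi$ are independent. By choosing first the second coordinate of $\tau_j\in D\mathbb Z^2$ and then the first, we can arrange that
$$|\varphi\tau_j+\pi_j(\xi_1+\tfrac12)|\le D,\qquad|\psi\tau_j-\Lambda h_j|\le G.$$
Define
$$\Psi_j=\psi\tau_j+\rho_j[\eta_0-\tfrac12,\eta_1+\tfrac12],\qquad\chi=\Lambda\varphi+\psi.$$
If $\psi w\in\Psi_j$, then $|\psi w/\Lambda-h_j|\le1/3$. The $h_j$ are distinct integers, so the $\Psi_j$ are disjoint.

The condition $\psi w\in\Psi_j$ says that $\tilde\eta\in[\eta_0-\frac12,\eta_1+\frac12]$. Since $\pi_j\ge20H\ge20D$, the condition $\varphi w\le0$ bounds $\tilde\xi$ above by a number within $1/20$ of $\xi_1+\frac12$. Given $\psi w\in\Psi_j$, each of the conditions $\varphi w\ge-h_j$ and $\chi w\ge0$ bounds $\tilde\xi$ below by a number within $1/10$ of $\xi_0-\frac12$. Now $(*)$ gives both (8.1) and (8.2). The size bounds follow from the recurrences. ∎

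Fix a modulus $M\ge2$ and integers $c_{ij}$ for $i\ge1$ and $1\le j\le K$. Let
$$L_e=\{u\in(\mathbb Z/M\mathbb Z)^e:\text{ for each }i<e\text{ there is }j\text{ with }u_{i+1}=c_{ij}u_i\}.$$
This is a modular counterpart of the lines of section 6.

**Lemma 7.** *For $1\le e\le d$ there is a finite set $Y_e\subset\mathbb Z^e$ whose reduction modulo $M$ is exactly $L_e$, and which has the following descriptions of height $M^{O(K^{e-1})}$.*

*(a) It is cut out by forms $z_1,\dots,z_{e-1},f,f'$ and a product set $Z_1\times\dots\times Z_{e-1}\times F\times F'$. The first $e$ forms are independent, each $Z_i$ is a union of at most $K$ intervals, and $F,F'$ are intervals.*

*(b) If $e\ge2$, it is cut out by $e$ independent forms with cost $O(K)$.*

*Proof.* For $e=1$, take $Y_1=\{0,\dots,M-1\}$ and $f=f'=x_1$. Suppose that (a) holds for $Y_e$ with height at most $H$, where $H\ge M$. We construct $Y_{e+1}$ with height $H^{O(K)}$.

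First replace $f'$ by $f'+Nx_{e+1}$. The constraints on the first $e$ forms imply $|f'x|\le H^{O(1)}$. Thus, for a suitable $N=H^{O(1)}$, the last constraint forces $x_{e+1}=0$. We now have a nonsingular square matrix $A$ that cuts out $Y=Y_e\times\{0\}$ with the same product set.

Next put $A'=N'MA+I$, where the integer $N'=H^{O(1)}$ is large enough for Lemma 4 to apply to $A'/(N'M)$. Rounding is monotone in each coordinate, so
$$Y=\{x\in\mathbb Z^{e+1}:A'x\in Z\times\Omega\}.$$
Here $Z$ is a product of $e-1$ unions of at most $K$ intervals, and $\Omega$ is a rectangle. Since $A'\equiv I\pmod M$, the number $\Delta=|\det A'|$ is nonzero and coprime to $M$. The lattice $\Gamma=A'\mathbb Z^{e+1}$ contains $\Delta\mathbb Z^{e+1}$.

By the Chinese remainder theorem, choose $s_j$ with $s_j\equiv0\pmod\Delta$ and $s_j\equiv c_{ej}\pmod M$. Apply Lemma 6 to $\Omega$ with $D=\Delta M$ and a size parameter $H^{O(1)}$. Let $\widehat T_j$ act as $T_j$ on the last two coordinates and fix the others.

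The map $\widehat T_j$ is a bijection of $\mathbb Z^{e+1}$ that is the identity modulo $\Delta$, so it preserves membership in $\Gamma$. Therefore
$$Y_{e+1}:=\Bigl\{x\in\mathbb Z^{e+1}:A'x\in Z\times\bigcup_jT_j\Omega\Bigr\}$$
satisfies $A'Y_{e+1}=\bigcup_j\widehat T_jA'Y$. Modulo $M$, the matrix $A'$ is the identity, and $\widehat T_j$ sends $(u_1,\dots,u_e,0)$ to $(u_1,\dots,u_e,c_{ej}u_e)$. Hence $Y_{e+1}$ reduces to exactly $L_{e+1}$.

For the new forms $z_1,\dots,z_{e-1}$ take the first $e-1$ rows of $A'$. For $z_e,f,f'$ take $\psi,\varphi,\chi$, respectively, composed with the last two rows. Then $z_1,\dots,z_e,f$ are independent. Equation (8.2) gives (a), once its two half-lines are truncated to the ranges attained on $Y_{e+1}$.

Equation (8.1) gives (b). The complement of its defining set is the union of at most $K+1$ slabs for each $z_i$ and two further boxes for each $\Psi_j$. ∎

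### 8.3. Analysis

**Theorem 5.** *Let $(m,q,n)$ be admissible. In each of the following cases there is a frame $S$ such that $\mathcal U_m(S,n)$ forces the stated number of counterexamples against $q$ membership queries:*

*(a) $\Omega(m\min\{m,\lambda\})$, if $d\ge3$;*

*(b) $\Omega(m\min\{m^{d-3},\sqrt\lambda\})$, if $d\ge4$.*

*Each vector of $S$ has entries at most $n$ and is within angle $n^{-c}$ of a coordinate axis.*

*Proof.* (a) Take $X$, $a$, and $Z$ from Lemma 2. The ruler $X\times\{0\}^{d-2}$ is cut out by
$$x_1\in[0,T],\qquad x_2\in[0,2T],\qquad a\cdot(x_1,x_2)+Nx_3\in Z,\qquad x_4=\dots=x_d=0,$$
where $N=P^{O(R)}$ is large enough to force $x_3=0$. These $d$ forms are independent. The height is $P^{O(R)}$ and the cost is at most $R+2d$. Apply Lemma 5 with $R=\lfloor c\min\{m,\lambda\}\rfloor$.

(b) Put
$$e=d-2,\qquad R=K^{d-3},\qquad p_r=P^{R-r},\qquad T=P^{R+1},\qquad M_0=PT,\qquad M=M_0^2.$$
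Apply Lemma 7 with $c_{ij}=P^{(j-1)K^{i-1}}$. The products $\prod_{i<e}c_{ij_i}$ are exactly the scales $p_1,\dots,p_R$.

Let $X$ consist of the integer points $(x,\alpha,\beta)\in Y_e\times[0,T]\times[0,2T]$ that satisfy
$$x_1\equiv1\pmod{M_0},\qquad x_e\equiv(\beta-\alpha)+M_0\alpha\pmod M.\tag{8.3}$$
For such a point, write $x_1=1+M_0h$. Since $x$ reduces into $L_e$, there is a scale $p$ with $x_e\equiv p+M_0ph\pmod M$. Thus $\beta-\alpha\equiv p\pmod{M_0}$. As $M_0>3T$, this forces $\beta-\alpha=p$. It follows that $\alpha\equiv ph\pmod{M_0}$, and so $p$ divides $\alpha$.

Conversely, let $p$ be a scale and let $\alpha\in[0,T]$ be a multiple of $p$. Some element of $L_e$ has first coordinate $1+M_0\alpha/p$ and last coordinate $p+M_0\alpha$. Any $x\in Y_e$ reducing to it gives a point $(x,\alpha,\alpha+p)\in X$.

The intervals of $X$ are therefore exactly the intervals $[\alpha,\alpha+p_r]$ with $p_r\mid\alpha$ and $0\le\alpha\le T$. So $X$ is a ruler with $R$ levels.

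The solutions of (8.3) form a coset of a lattice containing $M\mathbb Z^d$. Using a Hermite basis, parametrize this coset as $w_0+W\mathbb Z^d$, with all entries at most $M^{O(1)}$. In the new coordinates, Lemma 7(b) shows that $X$ is cut out by $d$ independent forms, two of which are $\alpha$ and $\beta$ up to additive constants. The cost is $O(K)$, and the height is $M^{O(R)}=P^{O(R^2)}$.

Take $K=\lfloor c\min\{m,\lambda^{1/(2d-6)}\}\rfloor$. Lemma 5 then applies with at most $m$ boxes and gives $kK^{d-3}$ counterexamples. ∎

**Corollary 6.** *Fix $d$, and consider learners whose number of membership queries is bounded by a polynomial in $m$, $\|S\|$, and $\log n$. In the worst case over $n$ and $S$, such a learner for $\mathcal U_m(S,n)$ receives $\Omega(m^d)$ counterexamples if $d\ge2$. If $d\ge3$ and $S$ is restricted to be a frame, it receives $\Omega(m^{\max\{2,d-2\}})$.*

*Proof.* Suppose the learner asks at most $(m+\|S\|+\log n)^b$ membership queries, where $b\ge1$ is an integer. Put $q=m^{(2d+2)b}$ and $n=q^{m^{2d}}$, so that $\lambda=m^{2d}$. The slope sets of Theorems 2 and 5 have
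$$\|S\|=O(m\log n)=O(b\,m^{2d+1}\log m).$$
For large $m$ the learner therefore asks at most $q$ membership queries, and the two theorems apply. ∎

## 9. Concluding remarks

The bound of $md$ counterexamples in [5] cannot be extended to the known-slope concepts of that paper, or even to boxes sharing one slight rotation in dimension three or more. In both cases, a bound that is polynomial in $m$ and independent of $n$ must have an exponent that grows linearly with $d$.

Three questions remain. For a single frame with $d\ge4$, we do not know whether the exponent $d-2$ can be raised to $d-1$, the value obtained for $d=3$. We do not know whether $\sqrt\lambda$ can be replaced by $\lambda$ in Theorem 5(b), which would match Theorem 3 over a longer range. Finally, our upper and lower bounds for arbitrary known slopes agree only for $\lambda\le m^{d-1}$, and we have not determined whether finer grids can force more than order $m^d$ counterexamples.
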